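# THE MEMORY THRESHOLD IN ONE-SHOT GAMES OF PREDICTION OF PERIODIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Emitter produces a sequence of period at most $N$ over a fixed finite alphabet. Predictor watches as long as he likes and then makes one prediction about the next $k$ terms, where $k$ is fixed. He must use a deterministic automaton with $m$ states, which he may draw at random before the play. We show that the critical size is $m=(\log N)^{2+o(1)}$. If $m\to\infty$ and $m=o(\log^2N/\log\log N)$, the value tends to that of the classical game with an unrestricted Emitter. If $m\ge\log^2N\,(\log\log N)^c$ for a suitable constant $c$, Predictor is right with probability tending to one. If Emitter may use any input-free deterministic machine with $N$ states, so that a transient may precede the cycle, then $(\log N)^{6+o(1)}$ states suffice.

## TABLE OF CONTENTS

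1. Introduction
2. Preliminaries
3. Games with bounded period: Predictor's strategy
4. Games with bounded period: Emitter's strategy
5. Games with a transient

## 1. INTRODUCTION.

This paper deals with emission-prediction games, or games of aiming and evasion. Emitter produces a sequence of symbols, which may be thought of as evasive maneuvers. At a moment of his own choice Predictor fires a single shot, that is, he makes a statement about the next few symbols. He wins if it is true.

Isaacs [10], Dubins [5], Karlin [11], Blackwell [2], Ferguson [6] and Matula [13] let Emitter produce any sequence. Shubert [17] pointed out that a preprogrammed evader must repeat itself, and took the sequence to be periodic. A Predictor with unlimited time and memory defeats every bounded period, and Shubert limited or penalized the time of observation. The defender, however, is a machine too. We give him all the time he wants and ask how much memory he needs. Equivalently, we ask how long a program of maneuvers must be in order to serve as well as true randomness against a defender of given size.

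The closest earlier results are the following.

(1) If Predictor guesses every term and receives the long-run average payoff, then $2^{o(N)}$ states gain him asymptotically nothing against a random sequence of period $N$ (Ben-Porath [1], Neyman [14]). The threshold for nearly perfect prediction is exponential in $N$ (Neyman and Spencer [15], Makarov [12]).

(2) No single finite automaton eventually predicts every periodic sequence (Smith [18]). The memory and time needed to find the period were studied by Peretz [16].

(3) One prediction at a time chosen by Predictor can be very reliable under weak assumptions (Drucker [4]). The automata in that work describe the sequence rather than the predictor.

We combine the single shot of (3) with the strategies of (1), namely mixtures of deterministic automata. The memory required turns out to be $(2+o(1))\log_2\log_2N$ bits, against order $N$ bits in (1). With a smaller constant than 2, Predictor gains asymptotically nothing from periodicity, however long he watches (Proposition 4.1). With a larger constant he is almost sure to hit (Proposition 3.1). This holds for every fixed alphabet and lag, and does not require knowing the classical value. If a transient is allowed, the order $\log\log N$ is still correct whenever the classical value is below one. In that case we locate the constant only between 2 and 6 (Proposition 5.1).

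Several of our tools are borrowed. Thinning a set at random until little is left is in the spirit of Flajolet and Martin [7]. Raising the probability of stopping as evidence accumulates goes back to Blackwell and Ferguson [3] and is used in [4]. Repeating a random word is the strategy of [1]. Describing the time scales of a Markov chain by spanning forests is due to Freidlin and Wentzell [8].

## 2. PRELIMINARIES.

We fix a finite alphabet $A$ with at least two symbols, an integer $k\ge1$, and a family of subsets of $A^k$, called *targets*, whose union is $A^k$. Predictor *fires* at time $n\ge0$ by naming a target after seeing $\omega_1,\dots,\omega_n$. He *hits* if $(\omega_{n+1},\dots,\omega_{n+k})$ lies in it. All games are zero-sum. Predictor receives one for a hit, and zero if he misses or never fires. The case $A=\{0,1\}$, $k=1$ with one-point targets is the *binary game*.

We write $(w)^\infty$ for the periodic repetition of a word $w$. Logarithms are to base 2, and $L=\log N$.

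An *automaton* consists of a finite set $Q$ of states, an initial state, a transition map $\delta:Q\times A\to Q$, and an assignment of targets to some states, called *firing states*. It fires when it is first in a firing state.

Let $v_n$ be the value of the finite game in which Emitter is unrestricted and Predictor may use any rule that fires by time $n$. These values are nondecreasing, and we put $v^*=\lim v_n$. Every such rule is an automaton with at most $|A|^{n+1}$ states.

A *source* is a finite set $Z$ of states, each reachable from every other, with the following dynamics. In state $z$ it emits a symbol $\alpha$ according to a distribution $\pi_z$ and moves to a state $z\cdot\alpha$ determined by $z$ and $\alpha$.

**Lemma 2.1:** For every $\varepsilon>0$ there is a source such that, from each state, the next $k$ symbols lie in any given target with probability at most $v^*+\varepsilon$.

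**Proof:** We begin with a standard argument. Let $\sigma$ be a weak limit point of Emitter's optimal strategies in the finite games. Against $\sigma$, no rule with bounded firing time earns more than $v^*$. For a history $h$ with $\sigma(h)>0$, let $\mu_h$ be the conditional law of the next $k$ symbols. Predictor may wait until time $|h|$, fire at a target $\tau$ if he has seen $h$, and otherwise start an optimal strategy of the $n$th finite game. Hence
$$\sigma(h)\mu_h(\tau)+(1-\sigma(h))v_n\le v^*.$$
Letting $n\to\infty$ gives $\mu_h(\tau)\le v^*$.

Choose a finite set $Z$ of such histories so that every $\mu_h$ is within $\varepsilon/k$ of some $\mu_z$, $z\in Z$, in total variation. Let $\pi_z$ be the first marginal of $\mu_z$. If $\pi_z(\alpha)>0$, choose $z\cdot\alpha\in Z$ with $\mu_{z\cdot\alpha}$ within $\varepsilon/k$ of $\mu_{z\alpha}$. By induction on $i\le k$, conditioning on the first symbol, the law of the first $i$ symbols emitted from $z$ is within $(i-1)\varepsilon/k$ of the corresponding marginal of $\mu_z$. Finally, restrict $Z$ to a closed communicating class. ∎

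The state of a source is determined by its initial state and past output. Thus no firing rule at all earns more than $v^*+\varepsilon$ against this source, and $v^*$ is the value of the classical unrestricted game. In the binary game $v^*=1/2$, and a fair coin serves with $\varepsilon=0$.

Our Predictor will make many tentative guesses and fire on one of them. The next lemma tells him which.

**Lemma 2.2:** Let a fixed sequence of guesses be divided into consecutive *phases*, carrying distinct labels from a set of size $R$. Suppose that a wrong guess can occur only as the last guess of its phase. Let $0<\varepsilon\le1$ and $T=\lceil\varepsilon^{-1}\log(R+1)\rceil$. For each label draw independently $K\in\{0,\dots,T\}$ with $\Pr(K=i)$ proportional to $(1+\varepsilon)^i$. Select the first guess that is the $(K+1)$st of its phase.

Then a wrong guess is selected with probability at most $2\varepsilon$. If some phase has more than $T$ guesses, a guess is certainly selected.

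**Proof:** For $i\le T$ we have $\Pr(K=i)=\gamma(1+\varepsilon)^i$, where $\gamma=\varepsilon/((1+\varepsilon)^{T+1}-1)\le\varepsilon/R$. Summing the geometric series gives
$$\Pr(K=i)\le\varepsilon\Pr(K<i)+\gamma,\qquad 0\le i\le\infty.$$
Let $n_j$ be the number of right guesses in the $j$th phase, and let $e_j$ be the probability that nothing is selected before that phase. A right guess is selected with probability $\sum e_j\Pr(K<n_j)\le1$. A wrong one is therefore selected with probability at most $\sum e_j\Pr(K=n_j)\le\varepsilon+R\gamma\le2\varepsilon$. The last assertion is clear. ∎

We also need the forest formula for absorption probabilities ([8], Chapter 6, §3).

**Lemma 2.3:** Let a Markov chain on a finite set $V\cup\{*,\dagger\}$ move from $x\in V$ to $y$ with probability proportional to a weight $c(x,y)\ge0$. Let $*$ and $\dagger$ be absorbing, and let one of them be reachable from every point. A *forest* is a map $\varphi:V\to V\cup\{*,\dagger\}$ without cycles, and its weight is $\prod_x c(x,\varphi(x))$. The probability of absorption at $*$ from $x$ equals the weight of the forests leading $x$ to $*$, divided by the weight of all forests.

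## 3. GAMES WITH BOUNDED PERIOD: PREDICTOR'S STRATEGY.

The game $G(N,m)$ is played as follows.

(1) Emitter chooses a sequence $(w)^\infty$ with $1\le|w|\le N$.

(2) Predictor, independently, chooses an automaton with at most $m$ states.

(3) The automaton reads the sequence, and Predictor wins if it hits.

This game is finite and has a value $v(N,m)$ in mixed strategies. As in [1], only the states are counted, and not the randomness used to choose the automaton.

In this section and in Section 5, $N$ is sufficiently large, $1/L\le\varepsilon\le1/2$, and $\kappa=\varepsilon^{-1}\log L$. The letter $c$ denotes constants depending only on $A$ and $k$.

**Proposition 3.1:** There is a constant $c$ such that $v(N,m)\ge1-5\varepsilon$ whenever $m\ge\kappa^cL^2$.

We group the symbols into consecutive $k$-tuples, called *letters*. There are $b=|A|^k$ letters, which we order arbitrarily. It is enough to name one letter before reading it, since Predictor can then fire at a target containing that letter. Remembering an incomplete letter multiplies the number of states by at most $b$. Put
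$$\ell=\lceil\log(N/\varepsilon)\rceil,\qquad u=\log(\ell/\varepsilon),\qquad d=\lceil\log(u/\varepsilon)\rceil .$$
Then $\ell\le2L$ and $2^d\le6\kappa$, so $b^d\le\kappa^c$.

A *block* is a word of $d$ letters. Cut the sequence into consecutive *frames* of $\ell$ blocks each. If the period is $t\le N$, frame $n+t$ equals frame $n$. So the set $F$ of frames that occur has at most $N$ elements, and each occurs among any $t$ consecutive frames.

Predictor draws independent, uniformly random sets of blocks $S_1,\dots,S_\ell$. A frame *passes level* $j$ if its $i$th block lies in $S_i$ for all $i\le j$.

A *rule* is a triple $(j,y,a)$, where $0\le j<\ell$, $y$ is a word of fewer than $d$ letters, and $a$ is a letter. The rule *applies* to a frame that passes level $j$ and whose $(j+1)$st block begins with $y$. It then guesses that $a$ comes next. Whether a rule applies is known before the guessed letter is read. A rule is *valid* if it applies to some frame of $F$ and is right on every frame of $F$ to which it applies.

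To search for a valid rule, Predictor also draws fair bits $\beta_1,\dots,\beta_d$. He keeps a triple $(j,y,a)$ in which $j=\ell$, $|y|=d$ and a blank $a$ are also allowed. It starts as (0, empty, blank). Suppose that $j<\ell$ and the current frame passes level $j$, and let $W$ be its $(j+1)$st block.

(i) If $W\in S_{j+1}$, the triple becomes ($j+1$, empty, blank).

(ii) If $W\notin S_{j+1}$, $W$ begins with $ya'$ for a letter $a'$, and $a$ is blank, then $a$ becomes $a'$.

(iii) If $W\notin S_{j+1}$, $W$ begins with $ya'$, and $a$ is a letter other than $a'$, then $y$ is extended by one letter and $a$ becomes blank. The new letter is the smaller of $a,a'$ if $\beta_{|y|+1}=0$, and the larger otherwise.

In all other cases the triple is unchanged. At most one change is made in each frame.

**Lemma 3.1:** For every sequence of period at most $N$, with probability at least $1-3\varepsilon$ the triple is eventually constant and is a valid rule.

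**Proof:** Let $J$ be the highest level passed by a frame of $F$. Then $\Pr(J=\ell)\le N2^{-\ell}\le\varepsilon$.

For $j<\ell$, let $U_j$ be the set of $(j+1)$st blocks of the frames of $F$ that pass level $j$. It is independent of $S_{j+1}$, and $J=j$ implies $U_j\cap S_{j+1}=\emptyset$. Hence
$$\Pr(J<\ell,\ |U_J|>u)\le\ell\,2^{-u}=\varepsilon .$$

Fix sets $S_i$ for which $J<\ell$ and $|U_J|\le u$. Since all frames recur, the search reaches level $J$ and stays there. The time of arrival does not depend on the bits. From then on $y$ is a prefix of a block in $U_J$, and so is $ya$ when $a$ is a letter.

Suppose that two different bit vectors both bring $y$ to length $d$ at level $J$, and that they first differ in place $i$. The two searches at level $J$ agree until the $i$th extension, where they append different letters. So they end with different elements of $U_J$. It follows that $y$ reaches length $d$ at level $J$ with probability at most $u2^{-d}\le\varepsilon$.

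Otherwise $y$ settles at a length below $d$. Frames that pass level $J$ and continue with $y$ recur, so $a$ becomes a letter. Every frame of $F$ appears afterwards and (iii) never occurs again. The rule is therefore valid. ∎

**Proof of Proposition 3.1:** Whenever the triple held at the start of a frame is a rule that applies to that frame, Predictor tentatively makes its guess. The guesses of one rule form a phase, labeled $(j,|y|)$. This pair never decreases lexicographically, and a wrong guess increases it by (i) or (iii).

Thus, for fixed sets and bits, Lemma 2.2 applies with $R=\ell d$, and $T\le\kappa^c$. Predictor fires on the selected guess. By Lemma 3.1 some phase is infinite with probability at least $1-3\varepsilon$, so he hits with probability at least $1-5\varepsilon$.

The sets, the bits and the numbers $K$ are built into the transition map. The state records:

- the position in the frame ($\ell d$ values);
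- the part of the current block already read (at most $b^d$ values);
- whether the rest of the frame is to be ignored (2 values);
- the triple (at most $2(\ell+1)b^d(b+1)$ values);
- the number of guesses made in the current phase ($T+1$ values).

With the incomplete letter and the firing states, the total is at most $\kappa^cL^2$. ∎

**Remark:** The triple changes $O(\ell d)$ times, and once it has been unchanged for $t$ frames it never changes again. So with probability at least $1-5\varepsilon$ the hit comes within $\kappa^cL^2$ periods.

**Remark:** Mixing is essential. In the binary game, an automaton with $m\le N$ states that hits $(0)^\infty$ does so at a time $n<m$. It then misses $(0^n1)^\infty$.

**Example:** The binary game admits a simpler strategy. Use frames of $\ell$ digits and draw a uniformly random word $r_1\dots r_\ell$. In phase $j=0,\dots,\ell-1$, guess $1-r_{j+1}$ whenever a frame begins with $r_1\dots r_j$. After a wrong guess, start phase $j+1$ with the next frame. The frame that caused the error recurs, so guessing continues.

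All $\ell$ phases end only if $r_1\dots r_\ell$ is itself a frame, which has probability at most $\varepsilon$. By Lemma 2.2, Predictor hits with probability at least $1-3\varepsilon$ using $O(\varepsilon^{-1}L^2\log L)$ states.

## 4. GAMES WITH BOUNDED PERIOD: EMITTER'S STRATEGY.

We now show that the exponent 2 cannot be lowered.

**Proposition 4.1:** For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and the fixed data of the game, such that for all $N\ge4$ and all $m$
$$v(N,m)\le v^*+\varepsilon+C\,\frac{m\log L}{L^2}.$$
In the binary game one may take $\varepsilon=0$.

Take the source of Lemma 2.1 and fix a state $z_0$. Given $\lambda>0$, generate a word $w$ by running the source from $z_0$. At every visit to $z_0$, including the initial one, stop with probability $\theta=\lambda/(1+\lambda)$. Emitter's strategy is as follows.

(1) Draw $s$ uniformly from $[-2L/3,-L/3]$ and put $\lambda=2^s$.

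(2) Generate $w$ and emit $(w)^\infty$. If $w$ is empty or longer than $N$, emit a constant sequence instead.

Thus even the order of magnitude of the period is concealed. Roughly, the two lemmas below say that an automaton profits from repetition only if one of its own time scales is near $|w|$, and that each such scale costs it order $L$ states.

Fix an automaton with at most $m$ states, and let $Q_0$ be its set of nonfiring states. For $x\in Q_0$, let $f(x)$ be the state reached from $x$ on reading $w$, with $f(x)=\dagger$ if a firing state is entered. Put $r_x(\lambda)=\Pr(f(x)\ne\dagger)$. The automaton *fires late* if $w$ is nonempty and it fires on $(w)^\infty$ after time $|w|$.

**Lemma 4.1:** Fix $\lambda,\eta>0$. If $\lambda r_x'(\lambda)\le\eta^2$ for all $x\in Q_0$, the automaton fires late with probability at most $2m\eta$.

**Proof:** The word $w$ consists of $i$ excursions from $z_0$ with probability $\theta(1-\theta)^i$. The concatenation of two independent copies of $w$ consists of $i$ excursions with probability $(i+1)\theta^2(1-\theta)^i$. Moreover,
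$$\lambda\frac{d}{d\lambda}\big[\theta(1-\theta)^i\big]=\theta(1-\theta)^i-(i+1)\theta^2(1-\theta)^i .$$
Multiply by the probability of not firing during $i$ excursions, starting from $x$, and sum over $i$. We find that $\lambda r_x'$ is the probability of firing in the second of two independent words and not in the first:
$$\lambda r_x'(\lambda)=\sum_{y\in Q_0}\Pr(f(x)=y)\,(1-r_y(\lambda)).$$

Let $H=\{y\in Q_0:1-r_y(\lambda)\le\eta\}$. The identity gives $\Pr(f(x)\in Q_0\setminus H)\le\eta$ for each $x\in Q_0$. Also $\Pr(f(x)=\dagger)\le\eta$ for each $x\in H$. So with probability at least $1-2m\eta$ we have both $f(Q_0)\subseteq H\cup\{\dagger\}$ and $f(H)\subseteq H$. In that case an automaton that has not fired in the first period ends every period in $H$ and never fires. ∎

Let $\pi_{\min}$ be the least positive value of $\pi_z(\alpha)$, and put $B=1+|Z|\log(1/\pi_{\min})$.

**Lemma 4.2:** There is a finite set $\Gamma$ of real numbers, depending on the automaton, such that
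$$\sum_{\gamma\in\Gamma,\ \gamma<0}|\gamma|\le Bm \tag{1}$$
and the following holds. If $\Delta\ge1$ and $\log\lambda$ is at distance at least $\Delta$ from $\Gamma$, then $\lambda r_x'(\lambda)\le8\cdot2^{-\Delta}$ for all $x\in Q_0$.

**Proof:** Apply Lemma 2.3 with $V=Q_0\times Z$. For each symbol $\alpha$ with $\pi_z(\alpha)>0$, give weight $\pi_z(\alpha)$ to the move from $(x,z)$ to $(\delta(x,\alpha),z\cdot\alpha)$, or to $\dagger$ if $\delta(x,\alpha)$ is a firing state. Weights of coinciding moves are added. Give weight $\lambda$ to the move from each $(x,z_0)$ to $*$.

Then $r_x$ is the probability of absorption at $*$ from $(x,z_0)$. Grouping the forests by their number of moves to $*$ gives
$$r_x(\lambda)=\frac{\sum_i\rho_{x,i}\,d_i\lambda^i}{\sum_i d_i\lambda^i},\qquad 0\le\rho_{x,i}\le1,$$
where the $d_i$ do not depend on $x$. We keep only the indices with $d_i>0$. A forest has at most $m|Z|$ moves, so $d_i\ge\pi_{\min}^{m|Z|}$. At $\lambda=1$ the product of the total weights leaving the points of $V$ is at most $2^m$, so $d_i\le2^m$.

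Let $\Gamma$ be the set of corners of the convex piecewise linear function
$$\psi(s)=\max_i\,(\log d_i+is).$$
Its slope near $-\infty$ is the least index $i_0$, and the slope rises by at least one at each corner. Hence
$$\sum_{\gamma\in\Gamma,\ \gamma<0}|\gamma|\le\int_{-\infty}^0(\psi'(s)-i_0)\,ds=\psi(0)-\log d_{i_0}\le Bm,$$
which is (1).

Now let $s=\log\lambda$ be at distance at least $\Delta$ from $\Gamma$. One index $j$ attains the maximum on all of $[s-\Delta,s+\Delta]$. Comparing at the two endpoints gives $d_i\lambda^i\le d_j\lambda^j2^{-|i-j|\Delta}$ for all $i$. Put $q_i=d_i\lambda^i/\sum_n d_n\lambda^n$. Differentiating, and using $\sum_iq_i(\rho_{x,i}-r_x)=0$, we obtain
$$\lambda r_x'=\sum_iq_i(\rho_{x,i}-r_x)(i-j)\le2\sum_{n\ge1}n2^{-n\Delta}\le8\cdot2^{-\Delta}.\qquad∎$$

**Proof of Proposition 4.1:** By enlarging $C$ we may assume that $N$ is large. Put $\eta=L^{-4}$ and $\Delta=3+8\log L$. Then $8\cdot2^{-\Delta}=\eta^2$ and $\Delta\le L/6$.

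A point of $\Gamma$ within $\Delta$ of $[-2L/3,-L/3]$ is at most $-L/6$. By (1) there are at most $6Bm/L$ such points. Each is within $\Delta$ of Emitter's $s$ with probability at most $6\Delta/L$. By the two lemmas,
$$\Pr(\text{the automaton fires late})\le\frac{36Bm\Delta}{L^2}+\frac{2m}{L^4}. \tag{2}$$

Regard $w$ as a prefix of an infinite output $\xi$ of the source, with the stopping coins independent of $\xi$. The automaton hits $\xi$ with probability at most $v^*+\varepsilon$. Let $n\le\infty$ be its firing time on $\xi$, and consider three cases.

- If $n+k\le|w|$, its results on $\xi$ and on $(w)^\infty$ agree.
- If $n>|w|$, it can hit $(w)^\infty$ only by firing late.
- The case $n\le|w|<n+k$ has probability at most $kN^{-1/3}$. Indeed, given $\xi$ and $s$, each value of $|w|$ has probability at most $\theta\le N^{-1/3}$.

Finally, $w$ is empty with probability at most $N^{-1/3}$. If $\mu$ is the mean return time of the source to $z_0$, the mean of $|w|$ given $s$ is $\mu/\lambda\le\mu N^{2/3}$. Thus $\Pr(|w|>N)\le\mu N^{-1/3}$. Adding these errors to (2) proves the proposition. ∎

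The two propositions together give the main result.

**Corollary:** There is a constant $c$ such that, as $N\to\infty$ with $m=m(N)$,
$$v(N,m)\to\begin{cases}v^*&\text{if } m\to\infty\text{ and } m=o(L^2/\log L),\\ 1&\text{if } m\ge L^2(\log L)^c.\end{cases}$$

**Proof:** In the first case use Proposition 4.1 and the bound $v(N,m)\ge v_n$, which holds for $m\ge|A|^{n+1}$. In the second use Proposition 3.1 with $\varepsilon=1/\log L$. ∎

**Remark:** Proposition 4.1 needs the transitions to be deterministic. Suppose that the automaton in the Example of Section 3 may toss coins during play, as in Hellman and Cover [9]. Whenever a frame begins with $r_1\dots r_j$, $j<\ell$, let it fire at $1-r_{j+1}$ with probability $\zeta^{\ell-j}$. As $\zeta\to0$ the largest occurring $j$ dominates, and its guess is right unless $r_1\dots r_\ell$ is a frame. This takes only $O(L)$ states.

**Example:** In the binary game the value tends to $1/2$ when $m=o(L^2/\log L)$, and to 1 when $m/(L^2\log L)\to\infty$. We have not determined the exact order between these bounds.

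In the bomber and battleship game, $A=\{-1,1\}$, $k=2$, and a target consists of the pairs with a given sum. Here $v^*=(3-\sqrt5)/2$ by [5], [10], [11]. Fix $\varepsilon>0$. As $m\to\infty$, a ship allowed period $\exp(m^{1/2+\varepsilon})$ holds an $m$-state bomber to this value. A ship confined to period $\exp(m^{1/2-\varepsilon})$ is hit with probability tending to one.

## 5. GAMES WITH A TRANSIENT.

We now replace rule (1) of $G(N,m)$ by:

(1′) Emitter chooses a sequence $g(w)^\infty$, where $g,w$ are words, $w$ is nonempty, and $|g|+|w|\le N$.

These are exactly the outputs of input-free deterministic machines with at most $N$ states. Let $\bar v(N,m)$ be the value of the new game. Since $v_n\le\bar v(N,m)\le v(N,m)$ for $m\ge|A|^{n+1}$, the first case of the Corollary holds for $\bar v$ as well.

The strategy of Section 3 now fails, because it may wait forever for a frame that occurred only in $g$. Nevertheless a power of $L$ still suffices.

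**Proposition 5.1:** There is a constant $c$ such that, for all large $N$ and $1/L\le\varepsilon\le1/2$, we have $\bar v(N,m)\ge1-8\varepsilon$ whenever $m\ge\kappa^cL^6$.

The new search may make more than $N$ wrong guesses. This is too many to count, so we need a stronger way of selecting a guess.

**Lemma 5.1:** Let $D\ge1$ be an integer, let $T$ be as in Lemma 2.2 with $R=D$, and put $\Lambda=(D+1)(T+1)$. There is a mixture of deterministic selectors, each with at most $(D+1)\Lambda$ memory states, with the following property. If a fixed sequence of guesses contains $\Lambda$ consecutive right guesses preceded by at most $M$ wrong ones, a right guess is selected with probability at least $1-2\varepsilon-(M+1)2^{-D}$.

**Proof:** The wrong guesses cut the sequence into *streaks* of right guesses, some possibly empty. One of the first $M+1$ streaks has length at least $\Lambda$.

Draw a uniformly random set $I\subseteq\{1,\dots,D\}$. Run one stage for each $i\in I$, in decreasing order. Stage $i$ skips streaks until one reaches length $i(T+1)$, and *uses* that streak. Its remaining guesses, together with the wrong guess that ends it, form the phase labeled $i$. The next stage begins with the next streak. Apply Lemma 2.2 to these phases. Only the stage and the length of the current streak need be stored.

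Call $I$ *poor* if no phase has more than $T$ right guesses. By Lemma 2.2 it suffices to show that at most $M+1$ sets are poor. For a poor set,
$$\text{stage } i \text{ neither skips nor uses a streak of length at least }(i+1)(T+1). \tag{3}$$
So all its stages are completed within the first $M$ streaks. Let $n(I)\le M$ be the number of the last streak used, with $n(\emptyset)=0$.

Let $I\ne I'$ be poor, and let $i$ be the largest element in which they differ, say $i\in I$. The two runs agree through all stages above $i$. Then $I$ uses the next streak of length at least $i(T+1)$. The remaining stages of $I'$ have labels below $i$, so by (3) they all end before that streak. Hence $n(I')<n(I)$. Thus $n$ is one-to-one on poor sets. ∎

**Proof of Proposition 5.1:** Use the frames, sets and rules of Section 3, and let $t=|w|$. The frames numbered above $N$ repeat with period $t$. Apply Lemma 3.1 to them. With probability at least $1-3\varepsilon$, some rule $\rho^*$ is valid for these frames. Fix such sets $S_i$ and such a rule.

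Let $R_0$ be the number of rules, so that $L\le R_0\le\ell b^{d+1}$. Take $D=\lceil2L\rceil$ in Lemma 5.1 and put $P=R_0(\Lambda+1)/\varepsilon$. Then $L^2/\varepsilon\le P\le\kappa^cL^2$.

Predictor draws a prime $p$ uniformly from those in $(P,2P]$. By Chebyshev's estimate their number is at least a constant times $P/\log P$. Since $t$ has at most $L$ prime divisors, $p$ divides $t$ with probability at most $\varepsilon$ for large $N$. For each rule $\rho$ he also draws an independent uniform residue $o_\rho$ modulo $p$.

Between frames the search is either idle or holds one rule. It starts idle.

(i) If it is idle at the start of frame $n$, it tries the first rule $\rho$ with $o_\rho\equiv n\pmod p$, if there is one. If $\rho$ applies to this frame, the search takes it up.

(ii) It makes the guess of the rule it holds in every frame to which that rule applies, including the frame in which it was taken up. After a wrong guess it becomes idle.

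Suppose that $p$ does not divide $t$, and condition on $p$ and $o_{\rho^*}$. By the Chinese remainder theorem there is a least $n^*$ with $N<n^*\le N+pt$ such that $n^*\equiv o_{\rho^*}$ and $\rho^*$ applies to frame $n^*$.

For each $\rho\ne\rho^*$, list $n^*$ and the numbers of the last $\Lambda$ frames before $n^*$ to which $\rho$ applies (all of them if there are fewer). This list does not depend on $o_\rho$. So with probability at least $1-R_0(\Lambda+1)/p\ge1-\varepsilon$, no $\rho\ne\rho^*$ has a number congruent to $o_\rho$ in its list. Assume this, and consider the start of frame $n^*$.

- If the search is idle or holds $\rho^*$, it holds $\rho^*$ from this frame on and makes infinitely many consecutive right guesses.
- If it holds another rule, it took that rule up before the rule's last $\Lambda$ applications. It has therefore just made $\Lambda$ consecutive right guesses.

There is at most one guess per frame. In both cases, then, the hypothesis of Lemma 5.1 holds with $M=N+pt\le(2P+1)N$. For large $N$ we have $(M+1)2^{-D}\le\varepsilon$. Predictor fires on the selected guess. His total probability of failure is at most $3\varepsilon+\varepsilon+\varepsilon+3\varepsilon=8\varepsilon$.

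Up to factors $\kappa^c$, the automaton needs $L$ values for its progress through the frame, $L^2$ for the frame number modulo $p$, $L$ for the rule, and $L^2$ for the selector. The product is at most $\kappa^cL^6$. ∎

**Remark:** If $v^*<1$, then order $\log\log N$ bits are necessary and sufficient to hit every input-free $N$-state machine with probability tending to one. The exponent of $\log N$ in the number of states is exactly 2 without a transient. With a transient we know only that it lies between 2 and 6.
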